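\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathcal{S}_2}
\newcommand{\PP}{\mathbb{P}(\mathcal{H})}
\newcommand{\Bp}{\mathcal{B}_+(\mathcal{H})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Generalized Alpha-Procrustes geometries without\\ regularization or spectral alignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

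\begin{document}
\maketitle

\begin{abstract}
The generalized Alpha-Procrustes distances of Goomanee, Han, Jawanpuria and Mishra compare unitized Hilbert-Schmidt operators through a Mahalanobis weight $(M+\rho I)^{-1}$ with a fixed regularization $\rho>0$. This work constructs them for all bounded positive definite operators, all real $\alpha$ and all $\rho\ge0$, including the value $\rho=0$ at which the weight is unbounded. No commutation is assumed. We prove two-sided bounds whose constants do not depend on $M$ or $\rho$, and thereby determine exactly when the distance is finite. For $\alpha\neq0$ a finite distance is attained by a unique rotation and is a rescaled Wasserstein distance between Gaussian probability measures. For $\rho>0$ the limit $\alpha\to0$ is a Log-Hilbert-Schmidt distance with a Lyapunov weight, which agrees with the previously stated limit only under a commutation condition. For compact $M$, the parameters $\alpha$ and $\rho$ can be sent to zero together, for all pairs of operators, if and only if $\alpha^2=O(\rho)$. At $\rho=0$ the exponents at which two operators are at finite distance can form any $F_\sigma$ subset of the real line.
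\end{abstract}

\tableofcontents

\section{Introduction \& motivations}

Covariance matrices and operators are commonly compared with the Bures-Wasserstein (BW) distance \cite{BJL,Gel} or with the Log-Euclidean distance \cite{AFPA} and its Log-Hilbert-Schmidt (Log-HS) extension \cite{Minh14}. Minh \cite{Minh22} placed both in the Alpha-Procrustes family, which he constructed for all real $\alpha$ on positive definite operators $X+\delta I$ with $X$ Hilbert-Schmidt and $\delta>0$ fixed. Han, Mishra, Jawanpuria and Gao \cite{HMJG} inserted a Mahalanobis weight $M^{-1}$ in the BW distance between matrices, obtaining the generalized BW (GBW) distance.

Goomanee, Han, Jawanpuria and Mishra \cite{GHJM} combined the two constructions. Since a compact $M$ has no bounded inverse in infinite dimensions, they use the weight $(M+\rho I)^{-1}$. Their main result \cite[Proposition 3.1, Corollaries 3.1--3.3]{GHJM} introduces a weighted Procrustes distance for $\alpha,\rho>0$, identifies it at $\alpha=1/2$ with a GBW and a Wasserstein distance, and states a weighted Log-HS limit as $\alpha\to0$. Four questions remain. The limit $\rho\to0$ is left open \cite[Section 3.3]{GHJM}. The Wasserstein identity rests on a convention for expectations, because $X+\delta I$ is not the covariance of a measure on the Hilbert space. The proof of the Log-HS limit assumes that $M$ is spectrally aligned with both operators \cite[Appendix D.3]{GHJM}. Finally, operators with different scalar parts are not treated, there or in \cite{Minh22}.

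\textbf{We construct the whole family without regularization and without alignment.} Write $W=M+\rho I$, with eigenvalues $w_k$, and let $A,B$ be bounded positive definite operators. Our main result, Theorem~\ref{thm:main}, shows that for every $\rho\ge0$ their weighted $\alpha$-Procrustes distance equals
\begin{equation}\label{eq:intro}
\bigg(\sum_{i,j}\frac{2}{w_i+w_j}\Big[\frac{A^{2\alpha}-B^{2\alpha}}{2\alpha}\Big]_{ij}^2\bigg)^{1/2}
\end{equation}
up to a factor $e^{\pm|\alpha|L}$, where $L=\max(\|\log A\|,\|\log B\|)$. \textbf{The factor does not depend on the weight}, and this is what gives access to $\rho=0$. The same theorem provides the metric property, a unique optimal rotation, geodesics, an exact transport interpretation, and the convergence of distances and rotations as $\rho\to0$. We then obtain:
\begin{itemize}
\item the limit $\alpha\to0$ for non-commuting operators, which shows that the formula of \cite[Corollary 3.3]{GHJM} holds exactly when $M$ commutes with $\log A-\log B$ (Theorem~\ref{thm:log});
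\item the sharp condition $\alpha^2=O(\rho)$ for the joint limit (Theorem~\ref{thm:joint});
\item a complete description of how finiteness at $\rho=0$ can depend on $\alpha$ (Theorem~\ref{thm:Fsigma});
\item a finite metric for operators with different scalar parts (Proposition~\ref{prop:scalar}).
\end{itemize}
At $\alpha=1/2$ we also allow arbitrary singular covariances, and determine the distance within a factor $\sqrt2$ (Theorem~\ref{thm:gbw}).

Several ingredients come from earlier work. Minimizing over all factorizations of two operators is the idea of Bures \cite{Bures}. For trace class covariances and the unweighted cost, Gaussian transport is treated in \cite{Gel,MPZ,YZ}, and unweighted barycenters of unitized operators in \cite{KMP}. Feyel and \"Ust\"unel \cite{FU} developed transport with a Cameron-Martin cost by finite dimensional approximation. They give sufficient conditions for finiteness and prove uniqueness of the optimal plan under a regularity hypothesis. Our uniqueness statement for the plan overlaps with theirs; we add a necessary and sufficient finiteness criterion for Gaussians and the link with the Procrustes problem. The proof of Proposition~\ref{prop:compare} adapts the optimal measurement technique of quantum information \cite{BC,FC}, which is known to bound the Bures distance by the Bures $\chi^2$-divergence \cite{BOW}. For matrices, a Lyapunov operator already appears in the small-power limit of the GBW metric tensor considered by Wang, Jin, Chen, Luo and Wu \cite{WJCLW}.

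\paragraph{Organization of paper.} Section~\ref{sec:finite} contains two matrix inequalities with dimension-free constants. Section~\ref{sec:infinite} sets up the infinite dimensional distances and states the main results. Section~\ref{sec:appl} applies them to covariance operators and to spectrum truncation, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\section{Weighted Procrustes geometries: the finite dimensional setting}\label{sec:finite}

Let $W$ be a positive definite $n\times n$ matrix. The GBW distance \cite{HMJG} between positive semidefinite matrices $P,Q$ is
\begin{equation}\label{eq:gbw}
D(P,Q)=\Big[\tr W^{-1}(P+Q)-2\tr\big(P^{1/2}W^{-1}QW^{-1}P^{1/2}\big)^{1/2}\Big]^{1/2}.
\end{equation}
The separate traces may diverge as $n$ grows or as $W$ degenerates. We therefore compare $D$ with a norm of the difference $P-Q$.

\begin{definition}[\textbf{Lyapunov norms}]\label{def:N}
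For symmetric $\Delta$ and $C\ge0$, let $N(\Delta;C)$ be the least $c\ge0$ such that
\[
|\tr(K\Delta)|\le 2c\,[\tr(KWKC)]^{1/2}\qquad\text{for all symmetric }K,
\]
and $N(\Delta;C)=\infty$ if there is no such $c$. In an eigenbasis of $W$, with eigenvalues $w_i$, put
\[
|\Delta|_W^2=\sum_{i,j}\frac{2\Delta_{ij}^2}{w_i+w_j}.
\]
\end{definition}

Clearly $N(\Delta;C)$ is nonincreasing in $C$, and $N(\Delta;t^2C)=N(\Delta;C)/t$ for $t>0$. Since $\tr(KWK)=\frac12\sum_{i,j}(w_i+w_j)K_{ij}^2$, we have $N(\Delta;I)=\frac12|\Delta|_W$.

\begin{proposition}[\textbf{Weight-free comparison}]\label{prop:compare}
For all $P,Q\ge0$,
\begin{equation}\label{eq:univ}
N\big(P-Q;\tfrac{P+Q}2\big)\le D(P,Q)\le\sqrt2\,N\big(P-Q;\tfrac{P+Q}2\big).
\end{equation}
If $a^2I\le P,Q\le b^2I$ with $0<a\le b$, then
\begin{equation}\label{eq:ab}
\frac{|P-Q|_W}{2b}\le D(P,Q)\le\frac{|P-Q|_W}{2a}.
\end{equation}
\end{proposition}

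The next inequality says that an almost optimal coupling is close to the optimal map. Its constant involves $\|W\|$ but not $\|W^{-1}\|$.

\begin{proposition}[\textbf{Stability of the optimal map}]\label{prop:stable}
Let $a^2I\le P,Q\le b^2I$ with $0<a\le b$. Let $U$ be the orthogonal polar factor of $Q^{1/2}W^{-1}P^{1/2}$, and put $T=Q^{1/2}UP^{-1/2}$. All centered random vectors $x,y$ with covariances $P,Q$ satisfy
\[
\E\|y-Tx\|^2\le\frac{b^2\|W\|}{a^2}\Big(\E\ip{x-y}{W^{-1}(x-y)}-D(P,Q)^2\Big).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:finite}.

\section{Weighted Procrustes geometries: the infinite dimensional setting}\label{sec:infinite}

\subsection{Operators, weights and Gaussian measures}

Let $\cH$ be a real separable Hilbert space of infinite dimension. We write $\|\cdot\|$ for the operator norm and $(\HS,\|\cdot\|_2)$ for the Hilbert-Schmidt class. Let $\Bp$ be the set of bounded positive semidefinite operators and $\PP$ the set of its invertible elements. The positive definite unitized Hilbert-Schmidt operators form the subset
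\[
\Sigma(\cH)=\{X+\delta I\in\PP: X\in\HS,\ \delta>0\}.
\]
Let $\mathbb U_2$ be the group of orthogonal operators $U$ with $U-I\in\HS$.

Throughout, $M$ is a bounded operator with an orthonormal eigenbasis $(\psi_k)$ and eigenvalues $\omega_k>0$. This includes the strictly positive Hilbert-Schmidt operators used in \cite{GHJM}, as well as $M=I$. For $\rho\ge0$ we put $W=M+\rho I$ and $w_k=\omega_k+\rho$. For a bounded operator $E$ with entries $E_{ij}=\ip{\psi_i}{E\psi_j}$, the \textbf{Mahalanobis norm} and the \textbf{Lyapunov norm} are given by
\[
\|E\|_{W^{-1}}^2=\sum_{i}\frac{\|E^*\psi_i\|^2}{w_i}=\sum_{i,j}\frac{E_{ij}^2}{w_i},
\qquad
|E|_W^2=\sum_{i,j}\frac{2E_{ij}^2}{w_i+w_j}.
\]
Both norms may be infinite. They are at least $\|W\|^{-1/2}\|E\|_2$, and for $\rho>0$ they are at most $\rho^{-1/2}\|E\|_2$. We define $N(\Delta;C)$ as in Definition~\ref{def:N}, with $K$ ranging over symmetric operators having finitely many nonzero entries.

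The basis identifies $\cH$ with $\ell^2\subset\R^{\mathbb N}$. For $P\in\Bp$, let $\cN(0,P)$ be the centered Gaussian probability measure on $\R^{\mathbb N}$ with covariance matrix $(P_{ij})$. If $P$ is trace class, this is the usual Gaussian measure on $\cH$. For $x\sim\cN(0,P)$ and $v\in\cH$, the series $\ip xv=\sum_k v_kx_k$ converges in $L^2$ and has variance $\ip{Pv}v$. A bounded operator $T$ acts on $x$ by $(Tx)_k=\ip x{T^*\psi_k}$. The generalized Wasserstein distance is defined by
\begin{equation}\label{eq:wass}
\mathcal W_\rho(P,Q)^2=\inf\Big\{\E\sum_k\frac{(x_k-y_k)^2}{w_k}\ :\ x\sim\cN(0,P),\ y\sim\cN(0,Q)\Big\},
\end{equation}
where all couplings are allowed, Gaussian or not.

\begin{definition}[\textbf{Distances for $\rho\ge0$}]\label{def:dist}
For $P,Q\in\Bp$ let
\[
D_\rho(P,Q)=\inf\big\{\|F-G\|_{W^{-1}}: F,G\text{ bounded on }\cH,\ FF^*=P,\ GG^*=Q\big\}.
\]
For $A,B\in\PP$ let
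\[
d^\alpha_\rho(A,B)=\inf_{U\in\mathbb U_2}\Big\|\frac{A^\alpha-B^\alpha U}{\alpha}\Big\|_{W^{-1}}\quad(\alpha\ne0),
\qquad d^0_\rho(A,B)=|\log A-\log B|_W .
\]
\end{definition}

For $\alpha,\rho>0$ and $A,B\in\Sigma(\cH)$ with the same scalar part, $d^\alpha_\rho$ is the distance of \cite[Proposition 3.1]{GHJM}.\footnote{As in \cite{Minh22}, the Hilbert-Schmidt part of the rotation is not required to be self-adjoint. This is the reading under which $\alpha=1/2$ gives the GBW distance.} We write $P_n$ for the compression of $P$ to the span of $\psi_1,\dots,\psi_n$, and $D^{(n)}_\rho(P,Q)$ for the distance \eqref{eq:gbw} between $P_n$ and $Q_n$ with $W_n$ in place of $W$. An \emph{extended metric} is a metric that may take the value $\infty$.

\subsection{The distances without regularization}

We begin with the GBW distance, for which no invertibility is needed.

\begin{theorem}[\textbf{Unregularized GBW and Wasserstein distances}]\label{thm:gbw}
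Let $P,Q\in\Bp$ and $\rho\ge0$.
\begin{enumerate}
\item[(i)] The sequence $D_\rho^{(n)}(P,Q)$ is nondecreasing, and
\[
D_\rho(P,Q)=\mathcal W_\rho(P,Q)=\lim_{n\to\infty}D^{(n)}_\rho(P,Q).
\]
Both infima are attained, and $D_\rho$ is an extended metric on $\Bp$.
\item[(ii)] The bounds \eqref{eq:univ} hold for $D_\rho$, and the constants $1$ and $\sqrt2$ are optimal. The bounds \eqref{eq:ab} hold when $a^2I\le P,Q\le b^2I$.
\item[(iii)] $D_\rho(P,Q)<\infty$ if and only if there is $Z\in\HS$ with
\begin{equation}\label{eq:crit}
P-Q=W^{1/2}Z(P+Q)^{1/2}+(P+Q)^{1/2}Z^*W^{1/2}.
\end{equation}
\item[(iv)] $D_\rho(P,Q)$ increases to $D_0(P,Q)$ as $\rho\downarrow0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gbw}. For $A,B\in\PP$ we use the notation
\begin{equation}\label{eq:notation}
\begin{gathered}
\Lambda=\log A,\qquad\Lambda'=\log B,\qquad L=\max(\|\Lambda\|,\|\Lambda'\|),\\
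\Phi_\alpha=\frac{A^{2\alpha}-B^{2\alpha}}{2\alpha}\quad(\alpha\neq0),\qquad\Phi_0=\Lambda-\Lambda'.
\end{gathered}
\end{equation}

\begin{theorem}[\textbf{Unregularized generalized Alpha-Procrustes distance}]\label{thm:main}
Let $A,B\in\PP$, $\alpha\in\R$ and $\rho\ge0$.
\begin{enumerate}
\item[(i)] The function $d^\alpha_\rho$ is an extended metric on $\PP$, and it increases to $d^\alpha_0$ as $\rho\downarrow0$. For $\alpha\ne0$,
\[
|\alpha|\,d^\alpha_\rho(A,B)=D_\rho(A^{2\alpha},B^{2\alpha})=\mathcal W_\rho(A^{2\alpha},B^{2\alpha}).
\]
\item[(ii)] We have
\begin{equation}\label{eq:main}
e^{-|\alpha|L}\,|\Phi_\alpha|_W\le d^\alpha_\rho(A,B)\le e^{|\alpha|L}\,|\Phi_\alpha|_W .
\end{equation}
Thus the distance is finite if and only if $|\Phi_\alpha|_W<\infty$. For $\rho>0$ this means $A-B\in\HS$.
\item[(iii)] Suppose that $\alpha\ne0$ and $d^\alpha_\rho(A,B)<\infty$. There is exactly one minimizing rotation $U_\rho\in\mathbb U_2$. The only optimal coupling of $\cN(0,A^{2\alpha})$ and $\cN(0,B^{2\alpha})$ is $y=B^\alpha U_\rho A^{-\alpha}x$. For $\rho>0$,
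\begin{equation}\label{eq:polar}
U_\rho=B^\alpha W^{-1}A^\alpha\big(A^\alpha W^{-1}B^{2\alpha}W^{-1}A^\alpha\big)^{-1/2}.
\end{equation}
\item[(iv)] If $\alpha\neq0$ and $d^\alpha_0(A,B)<\infty$, then $\|U_\rho-U_0\|_2\to0$ as $\rho\downarrow0$. More precisely,
\[
\|U_\rho-U_0\|_2^2\le\alpha^2e^{6|\alpha|L}(\|M\|+\rho)\big[d^\alpha_0(A,B)^2-d^\alpha_\rho(A,B)^2\big].
\]
\item[(v)] In the situation of (iii), put $F_t=(1-t)A^\alpha+tB^\alpha U_\rho$. Then $t\mapsto(F_tF_t^*)^{1/(2\alpha)}$, $0\le t\le1$, is a minimizing geodesic from $A$ to $B$ in $\PP$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\rho>0$, formula \eqref{eq:polar} gives the closed form
\[
\alpha^2d^\alpha_\rho(A,B)^2=\tr\Big[A^\alpha W^{-1}A^\alpha+U_\rho^*B^\alpha W^{-1}B^\alpha U_\rho-2\big(A^\alpha W^{-1}B^{2\alpha}W^{-1}A^\alpha\big)^{1/2}\Big].
\]
The bracket equals $E^*W^{-1}E$ with $E=A^\alpha-B^\alpha U_\rho\in\HS$. It is therefore trace class, although none of its three terms is.

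\subsection{The Log-Hilbert-Schmidt limit}

\begin{theorem}[\textbf{Generalized Log-HS distance without alignment}]\label{thm:log}
Let $A,B\in\PP$ with $A-B\in\HS$.
\begin{enumerate}
\item[(i)] For $\rho>0$ we have $d^\alpha_\rho(A,B)\to|\log A-\log B|_W$ as $\alpha\to0$, with
\[
\big|d^\alpha_\rho(A,B)-|\Phi_0|_W\big|\le\rho^{-1/2}\big(e^{3|\alpha|L}-1\big)\|\Phi_0\|_2 .
\]
\item[(ii)] For $\rho>0$,
\[
\|\Phi_0\|_{W^{-1}}^2-|\Phi_0|_W^2=\sum_{i,j}\frac{(\omega_i-\omega_j)^2}{2w_iw_j(w_i+w_j)}\,(\Phi_0)_{ij}^2 .
\]
Hence the limit equals $\|\log A-\log B\|_{W^{-1}}$ if and only if $M$ commutes with $\log A-\log B$.
\item[(iii)] Suppose that $\Lambda M\Lambda\le\kappa^2M$ and $\Lambda'M\Lambda'\le\kappa^2M$ for some $\kappa\ge L$. Then, for every $\rho\ge0$ with $|\Phi_0|_W<\infty$,
\[
\big|d^\alpha_\rho(A,B)-|\Phi_0|_W\big|\le\big(e^{3|\alpha|\kappa}-1\big)|\Phi_0|_W .
\]
\end{enumerate}
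\end{theorem}

The proof is in Appendix~\ref{app:log}. The limit stated in \cite[Corollary 3.3]{GHJM} is $\|\log A-\log B\|_{W^{-1}}$. Part (ii) confirms it under the alignment assumed in its proof, and shows that it is too large in general. It fails already for $B=I$ and $\log A=vv^*$, where $v=\psi_1+\psi_2$ and $\omega_1\ne\omega_2$.

Part (iii) covers $\rho=0$, and its hypothesis holds with $\kappa=L$ when $A$ and $B$ commute with $M$. Without such a hypothesis the limits $\alpha\to0$ and $\rho\to0$ do not commute. The next result locates the threshold.

\begin{theorem}[\textbf{Sharp condition for the joint limit}]\label{thm:joint}
Suppose that $\inf_k\omega_k=0$, as is the case for compact $M$. Let $\alpha_n\to0$ and $0<\rho_n\to0$. Then
\[
d^{\alpha_n}_{\rho_n}(A,B)\longrightarrow d^0_0(A,B)\qquad\text{for all }A,B\in\PP\text{ with }A-B\in\HS
\]
if and only if $\sup_n\alpha_n^2/\rho_n<\infty$. If this supremum is infinite, there are $X,Y\ge0$ of rank one such that $d^0_0(I+X,I+Y)<\infty$ while $d^{\alpha_n}_{\rho_n}(I+X,I+Y)$ is unbounded.
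\end{theorem}

For $\rho>0$, finiteness of $d^\alpha_\rho(A,B)$ does not depend on $\alpha$. At $\rho=0$ the dependence is restricted only by lower semicontinuity, although $\Phi_\alpha$ is an analytic function of $\alpha$. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{theorem}[\textbf{Exponents of finite distance}]\label{thm:Fsigma}
Suppose that $\inf_k\omega_k=0$. A set $\mathcal E\subset\R$ has the form
\[
\mathcal E=\{\alpha\in\R: d^\alpha_0(A,B)<\infty\}
\]
for some $A,B\in\PP$ if and only if it is an $F_\sigma$ set. One can always take $A=I+X$ and $B=I+Y$ with $X,Y\ge0$ trace class and orthogonally equivalent.
\end{theorem}

For example, a pair can be at finite distance only for $\alpha=0$, for all $\alpha$ except $0$, or exactly for rational $\alpha$. The two theorems are proved in Appendices~\ref{app:joint} and~\ref{app:Fsigma}.

\subsection{Operators with different scalar parts}

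Fix $\rho>0$, and let $A=X+\delta I$ and $B=Y+\gamma I$ belong to $\Sigma(\cH)$. If $\delta\ne\gamma$, then $A-B\notin\HS$, so the transport cost is infinite by Theorem~\ref{thm:main}. The extended norm $(\|E\|_{W^{-1}}^2+t^2)^{1/2}$ of $E+tI$, used in \cite{GHJM}, makes the Procrustes infimum finite but not symmetric. Indeed, take $\alpha=1$, $A=I$ and $B=4I-3\psi_1\psi_1^*$. The squared extended norm of $A-BU$ is at least $9+9/w_1$ for every $U\in\mathbb U_2$, whereas that of $B-AU$ is $9+1/w_1$ for $U=I-2\psi_1\psi_1^*$.

A metric can instead be obtained from the Lipschitz duality of Arens and Eells \cite{AE}.

\begin{proposition}[\textbf{A finite metric on all unitized operators}]\label{prop:scalar}
Let $\alpha\ne0$ and $\rho>0$. Order the pair so that $\delta^\alpha\ge\gamma^\alpha$, and put
\[
\widehat d^{\,\alpha}_\rho(A,B)^2=\Big[\gamma^\alpha d^\alpha_\rho\big(\tfrac A\delta,\tfrac B\gamma\big)+(\delta^\alpha-\gamma^\alpha)\,d^\alpha_\rho\big(\tfrac A\delta,I\big)\Big]^2+\Big(\frac{\delta^\alpha-\gamma^\alpha}{\alpha}\Big)^2 .
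\]
Then $\widehat d^{\,\alpha}_\rho$ is a finite metric on $\Sigma(\cH)$, it equals $d^\alpha_\rho$ when $\delta=\gamma$, and
\[
\lim_{\alpha\to0}\widehat d^{\,\alpha}_\rho(A,B)^2=\big|\log(A/\delta)-\log(B/\gamma)\big|_W^2+\big(\log(\delta/\gamma)\big)^2 .
\]
\end{proposition}

For $W=I$ this limit is the squared Log-HS distance of \cite{Minh14} on the whole of $\Sigma(\cH)$. The proof is in Appendix~\ref{app:scalar}.

\section{Applications of the unregularized geometries}\label{sec:appl}

\subsection{Covariance operators with a singular Mahalanobis cost}

In applications, both $\delta$ and $\rho$ are auxiliary parameters. For the GBW distance they can be removed together, at any relative speed.

\begin{corollary}[\textbf{Removing both regularizations}]\label{cor:both}
Let $X,Y\in\Bp$. The quantity $\frac12d^{1/2}_\rho(X+\delta I,Y+\delta I)$ is nonincreasing in $\delta>0$ and in $\rho\ge0$, and tends to $\mathcal W_0(X,Y)$ as $(\delta,\rho)\to(0,0)$. It stays bounded if and only if \eqref{eq:crit} has a solution $Z\in\HS$ for $(P,Q,W)=(X,Y,M)$.
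\end{corollary}

For trace class $X,Y$, the limit is the Wasserstein distance between two Gaussian measures on $\cH$ for the cost $\|M^{-1/2}(x-y)\|^2$, taken to be infinite outside the range of $M^{1/2}$.

Without a weight, omitting the rotation changes the distance by a factor of at most $\sqrt2$ \cite{AY}. With a singular weight, the rotation can halve the smoothness needed for finiteness.

\begin{corollary}[\textbf{A rank one perturbation}]\label{cor:rank}
Let $\omega_k=k^{-2s}$ and $v=\sum_kk^{-1/2-t}\psi_k$, where $s,t>0$. Then $D_0(I,I+vv^*)<\infty$ if and only if $t>s/2$, whereas $\|I-(I+vv^*)^{1/2}\|_{M^{-1}}<\infty$ if and only if $t>s$.
\end{corollary}

\subsection{Spectrum truncation without alignment}

The truncated distances in \cite[Section 4.2]{GHJM} assume a common eigenbasis. Compressing to the first $n$ eigenvectors of $M$ requires no such assumption. Below, $X_n$ and $Y_n$ are extended by zero to $\cH$.

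\begin{corollary}[\textbf{Truncation error}]\label{cor:trunc}
Let $X,Y\in\Bp$, $\delta>0$ and $\rho\ge0$. With $P=X+\delta I$ and $Q=Y+\delta I$,
\[
D^{(n)}_\rho(P,Q)\le D_\rho(P,Q)\le D^{(n)}_\rho(P,Q)+\frac{|X-X_n|_W+|Y-Y_n|_W}{2\sqrt\delta}.
\]
If $|X|_M$ and $|Y|_M$ are finite, the error tends to zero uniformly in $\rho\ge0$.
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:appl}.

\section{Discussions}\label{sec:disc}

The generalized Alpha-Procrustes distances are governed by the Lyapunov weights $2/(w_i+w_j)$. These agree with the Mahalanobis weights on the diagonal, which is why the difference is invisible for aligned operators. Because the comparison \eqref{eq:main} is uniform in the weight, it also explains what the regularization does:
\begin{itemize}
\item The metric property, optimal rotations, geodesics and the transport interpretation all persist at $\rho=0$.
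\item A positive $\rho$ makes the set of pairs at finite distance independent of $\alpha$.
\item To approximate the unregularized Log-HS distance for all pairs, $\rho$ must be at least of order $\alpha^2$.
\end{itemize}
We have removed the shift $\delta$ only for $\alpha=1/2$. The metric of Proposition~\ref{prop:scalar} is one extension to different scalar parts, and we do not claim that it is Riemannian.

\appendix

\section{Known theorems used in the proofs}

\begin{theorem}[\textbf{Matrix BW distance} \cite{BJL,Gel,HMJG}]\label{thm:known}
The function \eqref{eq:gbw} is a metric on positive semidefinite matrices. It equals the unweighted distance between $W^{-1/2}PW^{-1/2}$ and $W^{-1/2}QW^{-1/2}$. Its square is the minimum of $\E\ip{x-y}{W^{-1}(x-y)}$ over centered random vectors with covariances $P,Q$, and a jointly Gaussian pair attains this minimum. If $W=I$ and $P,Q$ are positive definite, there is a positive definite $T$ with $TPT=Q$ and $D(P,Q)^2=\tr[(T-I)P(T-I)]$.
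\end{theorem}

\begin{theorem}[\textbf{Lipschitz functions and $\HS$} \cite{BS}]\label{thm:BS}
Let $A,B$ be bounded self-adjoint operators with $A-B\in\HS$. If $f$ is Lipschitz on an interval containing their spectra, then $f(A)-f(B)\in\HS$.
\end{theorem}

We also use that \eqref{eq:gbw} is continuous in $P,Q\ge0$ and $W>0$, which is clear from the formula.

\section{Proofs for the finite dimensional setting}\label{app:finite}

\subsection{Proof of Proposition~\ref{prop:compare}}

Write $D=D(P,Q)$ and $\Delta=P-Q$. We prove two claims:
\begin{enumerate}
\item[(a)] $N(\Delta;\frac{P+Q}2)\le D$;
\item[(b)] $D\le N(\Delta;C)$ whenever $C\geq0$ and $2\ip{Cv}v^{1/2}\le\ip{Pv}v^{1/2}+\ip{Qv}v^{1/2}$ for all $v$.
\end{enumerate}
Claim (a) gives both lower bounds, the second because $\frac{P+Q}2\le b^2I$. Claim (b) gives the upper bounds, with $C=\frac{P+Q}4$ and $C=a^2I$. Both claims are unchanged if $P,Q,C$ are multiplied on both sides by $W^{-1/2}$, the test matrix $K$ is multiplied on both sides by $W^{1/2}$, and $W$ is replaced by $I$. So we assume $W=I$.

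For (a), let $(x,y)$ be an optimal pair. For symmetric $K$,
\[
|\tr(K\Delta)|=|\E\ip{x-y}{K(x+y)}|\le D\,\big(\E\|K(x+y)\|^2\big)^{1/2}\le2D\,\big[\tr\big(K^2\tfrac{P+Q}2\big)\big]^{1/2}.
\]

For (b), adding $\varepsilon I$ to both $P$ and $Q$ preserves $\Delta$ and the hypothesis. By continuity we may therefore assume $P,Q>0$. Work in an orthonormal eigenbasis of the matrix $T$ of Theorem~\ref{thm:known}, with eigenvalues $t_i>0$. The diagonal entries $p_i,q_i$ of $P,Q$ satisfy $q_i=t_i^2p_i$, so
\[
D^2=\sum_i(t_i-1)^2p_i=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2.
\]
Let $K$ be diagonal in this basis, with entries $(\sqrt{p_i}-\sqrt{q_i})/(\sqrt{p_i}+\sqrt{q_i})$. Then $\tr(K\Delta)=D^2$, and the hypothesis gives $\tr(K^2C)\le D^2/4$. If $N(\Delta;C)$ is finite, it follows that $D^2\le N(\Delta;C)\,D$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Write $Q^{1/2}W^{-1}P^{1/2}=UR$ with $R>0$. Then $D(P,Q)^2=\tr W^{-1}(P+Q)-2\tr R$. The least singular value of a product is at least the product of the least singular values, so $R\ge a^2\|W\|^{-1}I$.

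The vectors $\xi=P^{-1/2}x$ and $\eta=U^*Q^{-1/2}y$ have covariance $I$, and $\ip y{W^{-1}x}=\ip\eta{R\xi}$. Hence
\begin{align*}
\E\ip{x-y}{W^{-1}(x-y)}-D(P,Q)^2&=2\tr R-2\,\E\ip\eta{R\xi}\\
&=\E\ip{\eta-\xi}{R(\eta-\xi)}\ge\frac{a^2}{\|W\|}\,\E\|\eta-\xi\|^2 .
\end{align*}
Since $y-Tx=Q^{1/2}U(\eta-\xi)$ and $\|Q^{1/2}\|\le b$, the result follows. \qed

\section{Proofs for the infinite dimensional setting}

In this appendix $\xi\sim\cN(0,I)$ is a sequence of independent standard Gaussian variables. The \emph{cost} of a coupling is the expectation in \eqref{eq:wass}.

\subsection{Proof of Theorem~\ref{thm:gbw}}\label{app:gbw}

(i) Since $W$ is diagonal, discarding coordinates does not increase the cost. By Theorem~\ref{thm:known}, the sequence $D_\rho^{(n)}(P,Q)$ is therefore nondecreasing, and its limit $D_*$ is at most $\mathcal W_\rho(P,Q)$. If $FF^*=P$ and $GG^*=Q$, then $(F\xi,G\xi)$ is a coupling of cost $\|F-G\|_{W^{-1}}^2$. Thus
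\[
D_*\le\mathcal W_\rho(P,Q)\le D_\rho(P,Q).
\]
It remains to find such $F,G$ with $\|F-G\|_{W^{-1}}\le D_*$.

Let $(x^n,y^n)$ be an optimal pair in dimension $n$. Let $J_n$ be its joint covariance, extended by zero to $\cH\oplus\cH$. Then $0\le J_n\le2\max(\|P\|,\|Q\|)I$. A subsequence converges in the weak operator topology to some $J\ge0$, whose diagonal blocks are $P$ and $Q$. Choose an isometry $V$ of $\cH$ onto $\cH\oplus\cH$, and let $F,G$ be the two components of $J^{1/2}V$. Then $FF^*=P$ and $GG^*=Q$. Along the subsequence,
\[
\|(F-G)^*\psi_k\|^2=\ip{J(\psi_k,-\psi_k)}{(\psi_k,-\psi_k)}=\lim_n\E(x^n_k-y^n_k)^2 .
\]
Dividing by $w_k$, summing, and applying Fatou's lemma gives $\|F-G\|_{W^{-1}}\le D_*$. This proves the identities and attainment. The function $D_\rho$ is the supremum of the pseudometrics $D_\rho^{(n)}$, which separate points, so it is an extended metric.

(ii) If $K$ is supported on the first $n$ coordinates, then $\tr(K\Delta)$ and $\tr(KWKC)$ involve only $\Delta_n$, $W_n$ and $C_n$. Hence $N(\Delta;C)=\sup_nN(\Delta_n;C_n)$. Also $|\Delta|_W=\sup_n|\Delta_n|_{W_n}$, and compression preserves the inequalities $a^2I\le P,Q\le b^2I$. Taking suprema in Proposition~\ref{prop:compare} proves the bounds.

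For $P=p\,\psi_1\psi_1^*$ and $Q=q\,\psi_1\psi_1^*$ with $p\ne q$, we have
\[
D_\rho(P,Q)=\frac{|\sqrt p-\sqrt q|}{\sqrt{w_1}},\qquad N\big(P-Q;\tfrac{P+Q}2\big)=\frac{|p-q|}{\sqrt{2(p+q)w_1}}.
\]
Their ratio is $\sqrt2$ at $q=0$ and tends to $1$ as $q\to p$.

(iii) Put $C=P+Q$. By (ii), the distance is finite if and only if $N(P-Q;C)$ is finite. Since $\tr(KWKC)=\|W^{1/2}KC^{1/2}\|_2^2$, this says that
\[
W^{1/2}KC^{1/2}\longmapsto\tr K(P-Q)
\]
is a well-defined bounded linear functional on a subspace of $\HS$. By the Riesz theorem, this is equivalent to the existence of $Z\in\HS$ such that, for all admissible $K$,
\[
\tr K(P-Q)=2\tr\big(Z^*W^{1/2}KC^{1/2}\big)=\tr K\big(W^{1/2}ZC^{1/2}+C^{1/2}Z^*W^{1/2}\big).
\]
These identities say that the two sides of \eqref{eq:crit} have the same entries.

(iv) Each $D^{(n)}_\rho$ is nonincreasing in $\rho$ by Theorem~\ref{thm:known}, and is continuous at $\rho=0$ because $M_n>0$. So $\sup_{\rho>0}\sup_nD_\rho^{(n)}=\sup_nD_0^{(n)}=D_0$. \qed

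\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\rho>0$, the condition $|\Phi_\alpha|_W<\infty$ means $\Phi_\alpha\in\HS$. This is equivalent to $A-B\in\HS$ by Theorem~\ref{thm:BS}, applied to $t^{2\alpha}$ (to $\log t$ if $\alpha=0$) and to the inverse function. The other assertions for $\alpha=0$ follow from the definition and monotone convergence.

Let $\alpha\ne0$. Put $P=A^{2\alpha}$, $Q=B^{2\alpha}$, $a=e^{-|\alpha|L}$, $b=e^{|\alpha|L}$ and $D=D_\rho(P,Q)$. Then $a^2I\le P,Q\le b^2I$, and Theorem~\ref{thm:gbw}(ii) gives \eqref{eq:main} with $D/|\alpha|$ in place of $d^\alpha_\rho(A,B)$. In view of Theorem~\ref{thm:gbw}, parts (i) and (ii) thus reduce to the identity $|\alpha|d^\alpha_\rho(A,B)=D$. The inequality $\ge$ is immediate, so we assume $D<\infty$.

\medskip\noindent\textbf{Uniqueness of the coupling.}
Let $T^{(n)}$ be the map of Proposition~\ref{prop:stable} for $P_n,Q_n,W_n$. Put $h_{n,k}=(T^{(n)})^*\psi_k$ for $k\le n$, and $c_0=b^2\|W\|/a^2$. Every coupling $(x,y)$ of $\cN(0,P)$ and $\cN(0,Q)$ satisfies
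\begin{equation}\label{eq:stab}
\sum_{k\le n}\E\big(y_k-\ip x{h_{n,k}}\big)^2\le c_0\big[\operatorname{cost}(x,y)-D_\rho^{(n)}(P,Q)^2\big].
\end{equation}
For an optimal coupling the right side tends to zero. Then $y_k$ is the $L^2$ limit of the functions $\ip x{h_{n,k}}$ of $x$, which do not depend on the coupling. So the optimal coupling is unique.

\medskip\noindent\textbf{Existence of the rotation.}
Let $F,G$ attain $D$. Applying \eqref{eq:stab} to $(F\xi,G\xi)$ gives
\begin{equation}\label{eq:hn}
F^*h_{n,k}\longrightarrow G^*\psi_k\quad\text{in }\cH\text{ for every }k.
\end{equation}
The range of $F^*$ is closed because $FF^*\ge a^2I$. Hence it contains the range of $G^*$, and by symmetry the two ranges are equal. The isometries $V_1=F^*P^{-1/2}$ and $V_2=G^*Q^{-1/2}$ thus have the same range, so $U=V_2^*V_1$ is orthogonal. Moreover $(F-G)V_1=P^{1/2}-Q^{1/2}U$, whence
\[
\|P^{1/2}-Q^{1/2}U\|_{W^{-1}}\le D.
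\]
In particular $P^{1/2}-Q^{1/2}U\in\HS$. By \eqref{eq:ab} we have $P-Q\in\HS$, and so $P^{1/2}-Q^{1/2}\in\HS$ by Theorem~\ref{thm:BS}. Subtracting gives $Q^{1/2}(U-I)\in\HS$, so $U\in\mathbb U_2$. This proves (i) and (ii).

\medskip\noindent\textbf{Part (iii).}
Any minimizer $U$ gives the optimal coupling $(P^{1/2}\xi,Q^{1/2}U\xi)$, whose cross-covariance $Q^{1/2}UP^{1/2}$ determines $U$. So the minimizer $U_\rho$ is unique, and the coupling is $y=T_\rho x$ with $T_\rho=Q^{1/2}U_\rho P^{-1/2}$. Taking $F=P^{1/2}$ and $G=Q^{1/2}U_\rho$ in \eqref{eq:hn} gives
\begin{equation}\label{eq:Tn}
h_{n,k}\longrightarrow T_\rho^*\psi_k .
\end{equation}
Now let $\rho>0$, and extend $P_n,Q_n$ by the identity to operators $\widetilde P_n,\widetilde Q_n$ on $\cH$. Since $W$ is diagonal,
\[
h_{n,k}=\widetilde P_n^{-1/2}\big(\widetilde P_n^{1/2}W^{-1}\widetilde Q_nW^{-1}\widetilde P_n^{1/2}\big)^{-1/2}\widetilde P_n^{1/2}W^{-1}\widetilde Q_n\psi_k .
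\]
We have $\widetilde P_n\to P$ and $\widetilde Q_n\to Q$ strongly. All operators whose powers are taken have spectra in a fixed compact subinterval of $(0,\infty)$. Products and the continuous functional calculus are strongly continuous on bounded sets, so we may pass to the limit in this formula. Comparison with \eqref{eq:Tn} gives \eqref{eq:polar}.

\medskip\noindent\textbf{Part (iv).}
Apply \eqref{eq:stab}, with parameter $\rho$, to $x=P^{1/2}\xi$ and $y=Q^{1/2}U_0\xi$. The cost of this coupling is at most $D_0(P,Q)^2$. By \eqref{eq:Tn} and Fatou's lemma,
\[
\|Q^{1/2}(U_0-U_\rho)\|_2^2=\sum_k\E\big(y_k-(T_\rho x)_k\big)^2\le c_0\big[D_0(P,Q)^2-D_\rho(P,Q)^2\big].
\]
The claim follows from $Q\ge a^2I$ and $b^2/a^4=e^{6|\alpha|L}$.

\medskip\noindent\textbf{Part (v).}
We first show that $T_\rho$ has no spectrum in $(-\infty,0)$. For $\rho>0$, formula \eqref{eq:polar} gives $W^{-1}T_\rho=P^{-1/2}RP^{-1/2}$, where $R=(P^{1/2}W^{-1}QW^{-1}P^{1/2})^{1/2}$. Thus $T_\rho$ is similar to a positive definite operator.

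For $\rho=0$, the operator $T_0-I$ is compact, so a negative spectral point of $T_0$ would be isolated. By (iv), $T_\varepsilon\to T_0$ in norm as $\varepsilon\downarrow0$. Continuity of the Riesz projection, on the complexification of $\cH$, would then give $T_\varepsilon$ a spectral point with negative real part for small $\varepsilon>0$. This is impossible.

Hence $F_t=((1-t)I+tT_\rho)P^{1/2}$ is invertible for $0\le t\le1$, and the curve lies in $\PP$. Finally,
\[
D_\rho(F_sF_s^*,F_tF_t^*)\le\|F_s-F_t\|_{W^{-1}}=|s-t|\,D,
\]
and the triangle inequality forces equality. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

By Theorem~\ref{thm:BS}, $\Phi_0\in\HS$. Expanding the exponentials and telescoping $\Lambda^m-(\Lambda')^m$ gives
\begin{equation}\label{eq:series}
\Phi_\alpha=\sum_{m\ge1}\frac{(2\alpha)^{m-1}}{m!}\sum_{j=0}^{m-1}\Lambda^j\,\Phi_0\,(\Lambda')^{m-1-j},
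\qquad\text{so}\qquad
\|\Phi_\alpha-\Phi_0\|_2\le\big(e^{2|\alpha|L}-1\big)\|\Phi_0\|_2 .
\end{equation}
When $|\Phi_0|_W$ is finite, \eqref{eq:main} and the triangle inequality give
\begin{equation}\label{eq:err}
\big|d^\alpha_\rho(A,B)-|\Phi_0|_W\big|\le\big(e^{|\alpha|L}-1\big)|\Phi_0|_W+e^{|\alpha|L}\,|\Phi_\alpha-\Phi_0|_W .
\end{equation}

(i) Insert $|\cdot|_W\le\rho^{-1/2}\|\cdot\|_2$ and \eqref{eq:series} in \eqref{eq:err}.

(ii) Since $\Phi_0$ is symmetric, $\|\Phi_0\|^2_{W^{-1}}=\frac12\sum_{i,j}(w_i^{-1}+w_j^{-1})(\Phi_0)_{ij}^2$. Subtracting $|\Phi_0|_W^2$ gives the identity. The commutator of $M$ and $\Phi_0$ has entries $(\omega_i-\omega_j)(\Phi_0)_{ij}$, which gives the equality case.

(iii) The operator $V_j=W+w_jI$ is invertible, even for $\rho=0$. For bounded $E$,
\[
|E|_W^2=2\sum_j\|V_j^{-1/2}E\psi_j\|^2 .
\]
The hypotheses give $\Lambda V_j\Lambda\le\kappa^2V_j$, that is, $\|V_j^{1/2}\Lambda V_j^{-1/2}\|\le\kappa$. Taking adjoints, $\|V_j^{-1/2}\Lambda V_j^{1/2}\|\le\kappa$, and therefore $|\Lambda E|_W\le\kappa|E|_W$. The same holds for $\Lambda'$. Since $|E^*|_W=|E|_W$, also $|E\Lambda'|_W\le\kappa|E|_W$. The series in \eqref{eq:series} now gives
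\[
|\Phi_\alpha-\Phi_0|_W\le\big(e^{2|\alpha|\kappa}-1\big)|\Phi_0|_W,
\]
and \eqref{eq:err} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

Suppose that $\alpha_n^2=O(\rho_n)$. For $E\in\HS$, the quantity
\[
\rho\,|E|^2_{M+\rho I}=\sum_{i,j}\frac{2\rho}{\omega_i+\omega_j+2\rho}\,E_{ij}^2
\]
is at most $\|E\|_2^2$, and it tends to zero with $\rho$ by dominated convergence. By \eqref{eq:series},
\[
\Phi_\alpha-\Phi_0=\alpha\big(\Lambda^2-(\Lambda')^2\big)+O(\alpha^2)\quad\text{in }\HS.
\]
Hence $|\Phi_{\alpha_n}-\Phi_0|_{M+\rho_nI}\to0$. Also $|\Phi_0|_{M+\rho_nI}\to|\Phi_0|_M$ in $[0,\infty]$. The convergence of the distances follows from \eqref{eq:main}.

Conversely, suppose that $\alpha_n^2/\rho_n$ is unbounded. Choose $n_1<n_2<\cdots$ with $\alpha_{n_m}^2/\rho_{n_m}\ge8^m$, and distinct indices $k_m\ge2$ with $\omega_{k_m}\le\rho_{n_m}$. Put
\[
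v=\sum_{m\ge1}2^{-m/2}\psi_{k_m},\qquad\Lambda=(\psi_1+v)(\psi_1+v)^*,\qquad\Lambda'=vv^* .
\]
Then $X=e^\Lambda-I$ and $Y=e^{\Lambda'}-I$ are positive semidefinite of rank one. All nonzero entries of $\Phi_0$ lie in the first row or column, so $|\Phi_0|_M^2\le2\|\Phi_0\|_2^2/\omega_1<\infty$.

Since $\|v\|^2=1$ and $\|\psi_1+v\|^2=2$, we have $e^{2\alpha\Lambda}=I+\frac12(e^{4\alpha}-1)\Lambda$ and $e^{2\alpha\Lambda'}=I+(e^{2\alpha}-1)\Lambda'$. Therefore
\[
(\Phi_\alpha)_{k_mk_m}=\frac{(e^{2\alpha}-1)^2}{4\alpha}\,2^{-m}.
\]
Keeping only this entry in \eqref{eq:main}, we obtain
\[
d^{\alpha_{n_m}}_{\rho_{n_m}}(I+X,I+Y)^2\ge(1+o(1))\,\frac{\alpha_{n_m}^2\,4^{-m}}{2\rho_{n_m}}\ge(1+o(1))\,2^{m-1},
\]
which is unbounded. \qed

\subsection{Proof of Theorem~\ref{thm:Fsigma}}\label{app:Fsigma}

By \eqref{eq:main}, the set in question is $\{\alpha:|\Phi_\alpha|_M<\infty\}$. The function $\alpha\mapsto|\Phi_\alpha|_M^2$ is a sum of nonnegative continuous functions. Its sublevel sets are thus closed, and the set where it is finite is $F_\sigma$.

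For the converse, we show that a single finite block can imitate any polynomial. The polynomial is placed in one diagonal entry, which a very small eigenvalue of $M$ then amplifies.

\begin{lemma}\label{lem:block}
Let $p$ be a real polynomial, let $\tau,\varepsilon>0$, and let $\mathcal I_0\subset\mathbb N$ be finite. There are a finite set $\mathcal I$ disjoint from $\mathcal I_0$ and orthogonally equivalent matrices $\Lambda,\Lambda'\ge0$ on $\operatorname{span}\{\psi_k:k\in\mathcal I\}$, of trace at most $\varepsilon$, such that the matrix $\Phi_\alpha$ associated with $e^\Lambda,e^{\Lambda'}$ satisfies
\[
\big|\,|\Phi_\alpha|_M-|p(\alpha)|\,\big|\le\varepsilon\qquad\text{for }|\alpha|\le\tau .
\]
\end{lemma}

\begin{proof}
Write $p(\alpha)=\sum_{j=0}^{m-1}c_j\alpha^j$ with $m\ge1$. For $h>0$ put
\[
f_h(\alpha)=\sum_{j=0}^{m-1}c_j\alpha^j\Big(\frac{e^{2\alpha h}-1}{2\alpha h}\Big)^{j+1},
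\]
extended continuously to $\alpha=0$. Then $f_h\to p$ uniformly on $[-\tau,\tau]$ as $h\to0$. The function $2\alpha f_h(\alpha)$ is a polynomial in $e^{2\alpha h}$ that vanishes at $\alpha=0$. Thus
\[
2\alpha f_h(\alpha)=\sum_{l=0}^m\sigma_l\,e^{2\alpha lh},\qquad\sum_{l=0}^m\sigma_l=0,
\]
for real numbers $\sigma_l$ depending on $h$.

We make three choices, in this order. First choose $m$ indices outside $\mathcal I_0$, and let $\omega_*$ be the least of the corresponding eigenvalues of $M$. Next choose $h$ so small that
\[
\sup_{[-\tau,\tau]}|f_h-p|\le\frac\varepsilon2,\qquad m(m+1)h\le\varepsilon,\qquad\sqrt{2/\omega_*}\;m(m+1)h\,e^{2\tau mh}\le\frac\varepsilon2 .
\]
Finally choose one more index $k\notin\mathcal I_0$ with $\sqrt{\omega_k}\max_l|\sigma_l|\le1/(m+1)$. This is possible because the eigenvalues are positive and have infimum zero. Let $\mathcal I$ consist of these $m+1$ indices.

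The numbers $\nu_l=1/(m+1)$ and $\mu_l=\nu_l+\sqrt{\omega_k}\,\sigma_l$, for $0\le l\le m$, form two probability vectors. Every unit vector is a row of some orthogonal matrix. So the block has orthonormal bases $(u_l)$ and $(u_l')$ with $\ip{u_l}{\psi_k}=\sqrt{\mu_l}$ and $\ip{u_l'}{\psi_k}=\sqrt{\nu_l}$. Put
\[
\Lambda=\sum_{l=0}^m lh\,u_lu_l^*,\qquad\Lambda'=\sum_{l=0}^m lh\,u_l'(u_l')^* .
\]
These matrices have the same eigenvalues, norm $mh$ and trace $m(m+1)h/2$. Moreover,
\[
(\Phi_\alpha)_{kk}=\frac1{2\alpha}\sum_{l=0}^m(\mu_l-\nu_l)e^{2\alpha lh}=\sqrt{\omega_k}\,f_h(\alpha),
\]
and the outer equality extends to $\alpha=0$ by continuity. This entry contributes exactly $f_h(\alpha)^2$ to $|\Phi_\alpha|_M^2$.

Every other entry has $\omega_i+\omega_j\ge\omega_*$. For $|\alpha|\le\tau$, \eqref{eq:series} gives $\|\Phi_\alpha\|_2\le e^{2\tau mh}m(m+1)h$. The other entries therefore contribute at most $(\varepsilon/2)^2$ in total. Hence $|f_h(\alpha)|\le|\Phi_\alpha|_M\le|f_h(\alpha)|+\varepsilon/2$, which proves the lemma.
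\end{proof}

Let $\mathcal E$ be the union of closed sets $\mathcal E_1\subset\mathcal E_2\subset\cdots$. The function $\sum_m\mathbf 1_{\R\setminus\mathcal E_m}$ is finite exactly on $\mathcal E$. The indicator of an open set is an increasing limit, and hence a countable sum, of nonnegative continuous functions. Enumerating all the summands and taking square roots, we obtain continuous functions $g_r\ge0$ such that
\[
\sum_{r\ge1}g_r(\alpha)^2<\infty\iff\alpha\in\mathcal E .
\]
Choose polynomials $p_r$ with $|p_r-g_r|\le2^{-r}$ on $[-r,r]$. Apply Lemma~\ref{lem:block} successively, with $p=p_r$, $\tau=r$ and $\varepsilon=2^{-r}$, to get matrices $\Lambda_r,\Lambda_r'$ on disjoint blocks.

Let $\Lambda,\Lambda'$ be their direct sums, extended by zero on the unused coordinates. They are positive semidefinite, trace class and orthogonally equivalent, and so are $X=e^\Lambda-I$ and $Y=e^{\Lambda'}-I$. The operator $\Phi_\alpha$ is block diagonal, and its blocks $\Phi_\alpha^{(r)}$ satisfy
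\[
|\Phi_\alpha|_M^2=\sum_r|\Phi^{(r)}_\alpha|_M^2,\qquad\big|\,|\Phi_\alpha^{(r)}|_M-g_r(\alpha)\big|\le2^{1-r}\quad\text{for }r\ge|\alpha| .
\]
Hence $|\Phi_\alpha|_M<\infty$ if and only if $\alpha\in\mathcal E$. \qed

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

By Theorem~\ref{thm:main}, $d=d^\alpha_\rho$ is a finite metric on the elements of $\Sigma(\cH)$ with scalar part $1$. Let $\mathcal F$ be the set of $1$-Lipschitz functions on this metric space that vanish at $I$, and put
\[
\theta(A,B)=\sup_{f\in\mathcal F}\big|\delta^\alpha f(A/\delta)-\gamma^\alpha f(B/\gamma)\big| .
\]
This function is symmetric and satisfies the triangle inequality. Suppose that $\delta^\alpha\ge\gamma^\alpha$. The expression inside the absolute value equals
\[
\gamma^\alpha\big[f(A/\delta)-f(B/\gamma)\big]+(\delta^\alpha-\gamma^\alpha)f(A/\delta).
\]
So $\theta(A,B)$ is at most the square bracket in the proposition, and $f=d(A/\delta,I)-d(A/\delta,\cdot)$ gives equality. Thus $\widehat d^{\,\alpha}_\rho$ is the Euclidean norm of a pair of finite pseudometrics, and is itself a finite pseudometric.

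If $\delta=\gamma$, it equals $\delta^\alpha d(A/\delta,B/\delta)=d^\alpha_\rho(A,B)$. If $\delta\ne\gamma$, it is positive. It is therefore a metric. The limit follows from Theorem~\ref{thm:log}(i). \qed

\section{Proofs for Section~\ref{sec:appl}}\label{app:appl}

\subsection{Proof of Corollary~\ref{cor:both}}

By Theorems~\ref{thm:gbw} and~\ref{thm:main}, the quantity equals $\sup_nD^{(n)}_\rho(X+\delta I,Y+\delta I)$. Adding the same independent Gaussian vector to both members of a coupling leaves its cost unchanged. So each term of the supremum is nonincreasing in $\delta$. Each term is also nonincreasing in $\rho$ and continuous at $(\delta,\rho)=(0,0)$. Interchanging suprema gives the limit $\sup_nD_0^{(n)}(X,Y)=\mathcal W_0(X,Y)$. The criterion for boundedness is Theorem~\ref{thm:gbw}(iii). \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

By Theorem~\ref{thm:gbw}(ii), the distance is finite if and only if $|vv^*|_M$ is finite. For $j\ge i$ we have $\omega_i\le\omega_i+\omega_j\le2\omega_i$. Hence, up to constants depending on $t$,
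\[
|vv^*|_M^2\asymp\sum_ii^{2s-1-2t}\sum_{j\ge i}j^{-1-2t}\asymp\sum_ii^{2s-1-4t},
\]
which converges if and only if $t>s/2$. The operator $I-(I+vv^*)^{1/2}$ is a nonzero multiple of $vv^*$, and $\|vv^*\|_{M^{-1}}^2=\|v\|^2\sum_ii^{2s-1-2t}$. This converges if and only if $t>s$. \qed

\subsection{Proof of Corollary~\ref{cor:trunc}}

The first inequality is Theorem~\ref{thm:gbw}(i). Put $P'=X_n+\delta I$ and $Q'=Y_n+\delta I$. Couple the first $n$ coordinates optimally, and use common independent variables for the others. This gives $D_\rho(P',Q')\le D^{(n)}_\rho(P,Q)$. Since $P,P',Q,Q'\ge\delta I$, Theorem~\ref{thm:gbw}(ii) gives
\[
D_\rho(P,P')\le\frac{|X-X_n|_W}{2\sqrt\delta},\qquad D_\rho(Q,Q')\le\frac{|Y-Y_n|_W}{2\sqrt\delta}.
\]
The triangle inequality proves the upper bound. Finally $|X-X_n|^2_W\le|X-X_n|^2_M$, and the right side is the tail of a convergent series when $|X|_M<\infty$. The same holds for $Y$. \qed

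\end{document}
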